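# Learning Optimal Attacks: Finite-Sample Minimax Theorems for Adversarial Surrogate Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that optimal adversarial attacks can be learned from data. Frank and Niles-Weed (2024) showed that in binary classification one function and one attack are optimal for all surrogate losses, and asked how the attack could be calculated. From $n$ samples and a model class of VC dimension $D$, we construct one function and one attack whose duality gap against the class is $O(\sqrt{D/n}+(\log n/n)^{2/5})$, simultaneously for all bounded monotone losses. This bound is independent of the dimension, the distribution, and the perturbation set. Its first term is optimal, and it is the exact rate for learning an attack for a single loss. For finite perturbation sets, a second algorithm finds such a pair with polynomially many calls to non-robust risk minimization and to white-box attacks on its own model.

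## 1 Introduction

A small change to an input can alter the prediction of a neural network, and a change designed for one network often fools others (Szegedy et al., 2014; Papernot et al., 2016). These *transfer attacks* matter because they require no access to the victim. The usual defense, adversarial training (Madry et al., 2018), minimizes the worst case of a surrogate loss over the allowed perturbations.

Frank and Niles-Weed (2024) gave a theory of both sides of this game for binary labels. For each data distribution they construct one function and one attack. Whatever the loss, an explicit transformation of the function minimizes the adversarial risk, and the attack forces every classifier to incur at least that risk. They propose this attack as an explanation of transfer, and they leave open how to calculate it.

The obstacle is statistical as well as computational, because both objects depend on the unknown distribution. Solving the problem for the empirical distribution perturbs only the sample points. It gives no information when differently labeled sample points cannot be perturbed to a common location, which is typical in high dimension. Their theorem therefore does not say whether a realistic amount of data suffices to mount the attack or to build the classifier.

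One part of this question was recently settled. Montasser (2026) and Hanneke and Shaeiri (2026) showed that, for the zero-one loss, a defender can match the most robust member of a class with a number of samples linear in its VC dimension. These results concern one player and one loss.

We treat both players and all losses. Our main result (Theorem 1) learns a function $\hat\eta$ and an attack $\hat T$ that applies to new data points. For every bounded monotone loss, the classifier derived from $\hat\eta$ does as well *under its worst attack* as any model in the class does *under $\hat T$*, up to a small error. Thus the attack transfers to the whole class, including models chosen with full knowledge of the attack, and the classifier shows that no attack can force more damage on every classifier. For a single loss, and any number of labels, we show that an optimal attack can be learned at the rate of ordinary uniform convergence, and that this rate is sharp (Theorems 2 and 3).

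Lastly, we give an algorithm that updates a model and an attack together (Theorem 4). Its attack is a softened white-box attack on its own model. This gives a provable version of the way transfer attacks are made in practice: train a model, attack it, and reuse the perturbations.

## 2 Related Works

Least favorable distributions that do not depend on the loss go back to Huber and Strassen (1973). Bhagoji et al. (2019) and Pydi and Jog (2021) proved duality theorems for the adversarial classification risk. Frank and Niles-Weed (2024) treated surrogate risks, and García Trillos and García Trillos (2025) treated convex multiclass losses. These works take the distribution as known. Perdomo and Singer (2019) and Bose et al. (2020) define an optimal attack on a set of models as the solution of a zero-sum game. We adopt this definition. We know of no earlier bound, in terms of the complexity of the models alone, on the number of samples needed to learn such an attack.

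On the defender's side, Feige et al. (2015) handled finite perturbation sets by multiplicative weights. Montasser et al. (2019) proved that VC classes are robustly learnable, with a sample size that can be exponential in the VC dimension. Montasser (2026) obtained a linear dependence, and Hanneke and Shaeiri (2026) obtained the optimal agnostic rate. Our Lemma 6 adapts the binomial bagging argument of the latter paper, and we claim no novelty for it. Their theorem allows arbitrary perturbation maps and has no analogue of our $n^{-2/5}$ term. Ours has a smaller benchmark, covers all losses with one function, and produces an attack.

Without an adversary, a function that is competitive for many losses is called an omnipredictor (Gopalan et al., 2022). Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) proved near-optimal rates. Like Gibbs and Tibshirani, we merge cost-sensitive classifiers into a nested family. Their risks are additive over the input space, while adversarial risks are only submodular (Pydi and Jog, 2021; Bungert et al., 2023), so we need a different merging procedure. To our knowledge, Theorem 1 gives the first adversarially robust omnipredictor learned from samples.

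Our attack adds the new point to a sample, solves the resulting problem, and keeps that point's part of the solution. Kesselheim et al. (2014) use this step for online packing programs with finitely many constraints. The proof of Theorem 4 combines exponential weights on perturbations, as in Feige et al. (2015), with the potential argument of multicalibration (Hébert-Johnson et al., 2018).

## 3 Background and Notation

Constants in $O(\cdot)$ are universal.

### 3.1 Adversarial Classification

Examples $w=(x,y)$ are drawn independently from a Borel probability measure $\mathbb P$ on $\mathbb R^d\times\{0,1\}$. We write $\mathbb P_y(A)=\mathbb P(A\times\{y\})$. The adversary may add to $x$ any element of a nonempty compact set $B$, such as a closed ball of any norm.

An *attack* is a probability kernel $T(\cdot\mid x,y)$ on $B$. It sees the example but not the model. We denote by $\mathbb P^T$ the law of $(x+b,y)$ when $b\sim T(\cdot\mid x,y)$. For a bounded function $f$ of $(x,y)$, set
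$$S_B(f)(x,y)=\sup_{b\in B}f(x+b,y),\qquad L^B(f)=\int S_B(f)\,d\mathbb P,\qquad L(f;T)=\int f\,d\mathbb P^T .$$
Clearly $L(f;T)\le L^B(f)$.

For $t\in[0,1]$ and $g:\mathbb R^d\to[0,1]$, the *cost-sensitive loss* is
$$\ell_{t,g}(x,y)=t\,g(x)\mathbf 1_{y=0}+(1-t)(1-g(x))\mathbf 1_{y=1}=(t-y)g(x)+(1-t)y. \tag{1}$$
We write $R_t^B(g)=L^B(\ell_{t,g})$ and $R_t(g;T)=L(\ell_{t,g};T)$, and identify sets with their indicators. For a set $A$,
$$R_t^B(A)=t\,e_0(A)+(1-t)\,e_1(A),$$
where the two *robust errors* are
$$e_0(A)=\mathbb P_0\{x:(x+B)\cap A\ne\emptyset\},\qquad e_1(A)=\mathbb P_1\{x:x+B\not\subset A\}.$$

### 3.2 Surrogate Risks

**Assumption 1.** A *loss* is a pair $\phi=(\phi_0,\phi_1)$ of functions $[-\infty,\infty]\to[0,1]$, with $\phi_0$ non-decreasing and $\phi_1$ non-increasing, for which
$$C_\phi^*(\eta)=\min_\alpha\ \eta\phi_1(\alpha)+(1-\eta)\phi_0(\alpha)$$
is attained for every $\eta\in[0,1]$.

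This covers the zero-one loss and all lower semi-continuous monotone pairs with values in $[0,1]$. The adversarial risk of a function $h$ and its risk under an attack are
$$R_\phi^B(h)=\int\sup_{b\in B}\phi_y(h(x+b))\,d\mathbb P,\qquad R_\phi(h;T)=\int\phi_y(h(x))\,d\mathbb P^T .$$

Let $\alpha_\phi(\eta)$ be any minimizer in Assumption 1. Then
$$\phi_0\circ\alpha_\phi\text{ is non-decreasing and }\phi_1\circ\alpha_\phi\text{ is non-increasing.} \tag{2}$$
Indeed, let $\eta<\eta'$ and $\Delta_y=\phi_y(\alpha_\phi(\eta'))-\phi_y(\alpha_\phi(\eta))$. Optimality gives $\eta\Delta_1+(1-\eta)\Delta_0\ge0\ge\eta'\Delta_1+(1-\eta')\Delta_0$. Eliminating one variable at a time yields $\Delta_0\ge0\ge\Delta_1$.

### 3.3 Measurability

Suprema of Borel functions over $B$ are universally measurable, and we integrate them against completed measures. Attacks may also be universally measurable. If $\Phi$ is bounded and Borel on a product of Polish spaces, then for each $\gamma>0$ there is a universally measurable $b^*$ with $\Phi(w,b^*(w))\ge\sup_b\Phi(w,b)-\gamma$ (Bertsekas and Shreve, 1996, Propositions 7.47 and 7.50).

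A class of Borel functions is *separable* if every member is the pointwise limit of a sequence from a fixed countable subclass. Every class of continuous functions on $\mathbb R^d\times\{0,1\}$ is separable, even for locally uniform convergence.

### 3.4 Model Classes

For a separable class $\mathcal F$ of $[-1,1]$-valued functions, and independent uniform signs $\sigma_i$, let
$$\mathfrak R_n(\mathcal F)=\sup_{w_1,\dots,w_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(w_i)\Big| .$$
This is the ordinary Rademacher complexity, and it does not involve $B$. It is non-increasing in $n$ and unchanged by taking convex hulls. Let $Z$ be the supremum over $\mathcal F$ of the absolute difference between the mean and the empirical mean of $n$ i.i.d. points. Symmetrization and the bounded differences inequality give
$$\mathbb Ee^{\lambda Z}\le\exp\big(2\lambda\mathfrak R_n(\mathcal F)+\lambda^2/(2n)\big),\qquad\lambda\ge0. \tag{3}$$

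Throughout, $\mathcal H$ is a nonempty class of continuous functions $\mathbb R^d\to\mathbb R$, such as all networks with a given architecture. Let $\mathcal A$ consist of the *level sets* $\{h>s\}$ and $\{h\ge s\}$ with $h\in\mathcal H$ and $s\in[-\infty,\infty]$. Let $D<\infty$ be the VC dimension of $\mathcal A$.

Let $\mathcal G$ be the convex hull of the functions $\psi\circ h$, with $h\in\mathcal H$ and $\psi:\mathbb R\to[0,1]$ continuous and non-decreasing. Each member of $\mathcal G$ is a mixture of indicators of level sets, and each such indicator is a pointwise limit of members of $\mathcal G$. The chaining bound for VC classes (Boucheron et al., 2013, Chapter 13), applied to the two labels separately, gives
$$\mathfrak R_n\big(\{\ell_{t,g}:t\in[0,1],\ g\in\mathcal G\}\big)=O\big(\sqrt{D/n}\big). \tag{4}$$

## 4 Main Results and Outline of the Paper

### 4.1 Summary of Main Results

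**Theorem 1 (Finite-Sample Minimax).** *There is a universal constant $c$ with the following property. Let $\delta,\beta\in(0,1/2]$ and*
$$n\ge c\,\frac{D+\log(1/\beta)+\delta^{-1/2}\log(1/\delta)}{\delta^2}.$$
*There is a rule that maps $n$ samples to a Borel function $\hat\eta:\mathbb R^d\to[0,1]$, an attack $\hat T$, and a finitely supported probability measure $\hat\mu$ on $[0,1]$, such that for every $\mathbb P$, with probability at least $1-\beta$,*
$$R_\phi^B(\alpha_\phi\circ\hat\eta)-\delta\ \le\ \int C_\phi^*\,d\hat\mu\ \le\ \inf_{h\in\mathcal H}R_\phi(h;\hat T)+\delta\qquad\text{for all losses }\phi. \tag{5}$$

The middle term is known to the learner. The two outer terms yield
$$R_\phi^B(\alpha_\phi\circ\hat\eta)\le\inf_{h\in\mathcal H}R^B_\phi(h)+2\delta, \tag{6}$$
$$\inf_{h\in\mathcal H}R_\phi(h;\hat T)\ge\inf_{f\text{ Borel}}R_\phi^B(f)-2\delta. \tag{7}$$
By (6), one function competes with the most robust model for every loss. By (7), $\hat T$ has, against all of $\mathcal H$, the guarantee of the optimal attack of Frank and Niles-Weed (2024). In particular, suppose that $h\in\mathcal H$ has adversarial risk within $\gamma$ of the optimum for some loss. Then $\hat T$ comes within $\gamma+2\delta$ of the best white-box attack on $h$, although it depends on neither $h$ nor the loss.

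Unbounded losses are handled by clipping. Let $\psi\ge0$ be a finite, non-increasing, lower semi-continuous margin loss. Clipping its argument to $[-a,a]$ bounds it by $\psi(-a)$ and increases it by at most $\psi(a)$. Hence the outer comparison in (5) holds for $\psi$, with a clipped classifier and total error $2\delta\psi(-a)+\psi(a)$. For the logistic loss this can be made $O(\delta\log(1/\delta))$.

For a single loss, the attack alone needs fewer samples and no structure.

**Theorem 2 (Learning an Optimal Attack).** *Let the labels range over any finite set, and let $\mathcal F$ be a separable class of $[-1,1]$-valued functions of $(x,y)$. There is a rule that maps $2n$ samples to an attack $\hat T$ such that for every $\mathbb P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\inf_{f\in\mathcal F}L(f;\hat T)\ \ge\ \sup_T\inf_{f\in\mathcal F}L(f;T)-4\mathfrak R_n(\mathcal F)-6\sqrt{\frac{\log(2/\beta)}n}.$$

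The rule is simple. To attack a new example, add it to a random half of the sample. Perturb this batch so as to maximize the smallest training loss in $\mathcal F$. Then output the perturbation given to the new example.

One cannot ask for the value $\sup_T\inf_hR_\phi(h;T)$ for all losses at once. Suppose there are two models, and that a point of label 0 and mass $1/16$ can be moved to fool either one but not both. Let it fool the first with probability $p$, and let the resulting errors on the labels $(0,1)$ be $(\frac14+\frac p{16},0)$ and $(\frac{1-p}{16},\frac14)$. The cost $t=1/4$ then requires $p=1$, while $t=3/4$ requires $p=0$. This is why (5) compares the attack with a classifier that may lie outside $\mathcal H$.

**Theorem 3 (Lower Bound).** *Let $d=1$ and $B=[-1,1]$, let $\phi$ be the zero-one loss, and let $\mathcal H$ be the continuous piecewise linear functions with at most $4k$ pieces, so that $D=\Theta(k)$. For every rule that maps $n\ge k$ samples to an attack $\hat T$, there is a $\mathbb P$ for which some attack forces risk $1/2$ on every classifier, and yet with probability at least $1/7$,*
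$$\inf_{h\in\mathcal H}R_\phi(h;\hat T)\le\frac12-\frac1{64}\sqrt{\frac kn}.$$

Thus $\sqrt{D/n}$ is the minimax rate for learning an attack. At constant confidence, Theorem 1 is optimal up to a constant factor whenever $D\ge\delta^{-1/2}\log(1/\delta)$. Taking $k=n$ shows that no distribution-free rate is possible against unrestricted models.

The rules above are not computationally efficient. Our last result trades samples for computation when $B$ is finite, as it is for digital inputs. For a bounded score $F:\mathbb R^d\to\mathbb R$ and $\tau>0$, define the *softmax attack on $F$* by
$$T_F(b\mid x,y)\propto\exp\big((1-2y)F(x+b)/\tau\big).$$
An *ERM call* returns a set in $\mathcal A$ with least empirical cost-sensitive loss on a given list of examples, with no adversary.

**Theorem 4 (Complementary Slackness).** *Let $2\le|B|<\infty$ and $\delta,\beta\in(0,1/2]$. There is an algorithm that runs for $N=O(\delta^{-4}\log|B|)$ rounds and maintains a score $F$. Each round makes $O(1/\delta)$ ERM calls and draws $O((D+\log(N/\beta))/\delta^2)$ samples, on each of which it runs one exact attack and one softmax attack on $F$. With probability at least $1-\beta$, its output satisfies (5) with $\hat T=T_F$, and also*
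$$R_\phi(\alpha_\phi\circ\hat\eta;\hat T)\ge R^B_\phi(\alpha_\phi\circ\hat\eta)-\delta\qquad\text{for all losses }\phi. \tag{8}$$

For $\ell_\infty$ perturbations of at most eight pixel levels, $\log|B|=d\log17$. The theorem counts white-box attacks but does not bound their cost.

### 4.2 Outline of Main Argument

The robust losses $S_B(f)$ need not satisfy uniform convergence even when the functions $f$ do (Montasser et al., 2019). We therefore apply (3) only to attacks that are fixed in advance. In Theorem 2, half of the sample defines such an attack and the other half tests it. After averaging over halves, the test losses equal an average of training losses.

For Theorem 1, we use Theorem 2 to force a target risk $v(t)$ at every cost $t$. By duality, a target is feasible if each of its weighted averages is at most the value of a corresponding convex robust learning problem. We solve these problems for a small net of weights. The level sets of the solutions have robust risks that form a feasible target. Submodularity then lets us make these sets nested without increasing their risks, and the nested family defines $\hat\eta$.

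### 4.3 Paper Outline

Section 5 proves Theorem 2. Section 6 constructs classifiers whose risks form a feasible target. Section 7 reduces them to one function and proves Theorem 1. Section 8 proves Theorem 4. Appendices A and B prove two supporting lemmas, and Appendix C proves Theorem 3.

## 5 Learning an Attack

For a batch $\mathbf w=((x_j,y_j))_{j=0}^n$ and $\mathbf b\in B^{n+1}$, let
$$\Phi(\mathbf w,\mathbf b)=\inf_{f\in\mathcal F}\frac1{n+1}\sum_{j=0}^nf(x_j+b_j,y_j).$$
This function is Borel because $\mathcal F$ is separable. Fix a universally measurable $\mathbf b^*(\mathbf w)$ that maximizes $\Phi(\mathbf w,\cdot)$ to within $1/n$.

Let $w_1,\dots,w_{2n}$ be the sample. Let $I$ be an ordered $n$-tuple of distinct indices and let $j\in\{0,\dots,n\}$. The deterministic attack $T_{I,j}$ inserts its input at position $j$ into $(w_i)_{i\in I}$, and perturbs it by coordinate $j$ of $\mathbf b^*$ for that batch. We write $T_{I,j}w$ for the perturbed example. The attack $\hat T$ is the uniform mixture of the $T_{I,j}$.

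**Proof of Theorem 2.** Define
$$Z_{I,j}=\sup_{f\in\mathcal F}\Big|L(f;T_{I,j})-\frac1n\sum_{i\notin I}f(T_{I,j}w_i)\Big|.$$
Given $(w_i)_{i\in I}$, the points $T_{I,j}w_i$ with $i\notin I$ are i.i.d. with law $\mathbb P^{T_{I,j}}$. Hence $Z_{I,j}$ satisfies (3). Let $\bar Z$ be the average of the $Z_{I,j}$. For every $f\in\mathcal F$,
$$L(f;\hat T)\ \ge\ \operatorname*{avg}_{I,\,j,\,i\notin I}f(T_{I,j}w_i)-\bar Z. \tag{9}$$

Inserting $i$ at position $j$ into $I$ gives an ordered $(n+1)$-tuple $J$ of distinct indices, and $(I,j,i)\mapsto(J,j)$ is a bijection. Write $\mathbf w_J$ for the batch indexed by $J$. The average in (9) equals
$$\operatorname*{avg}_J\frac1{n+1}\sum_{j=0}^nf\big(x_{J_j}+b_j^*(\mathbf w_J),\,y_{J_j}\big)\ \ge\ \operatorname*{avg}_J\sup_{\mathbf b}\Phi(\mathbf w_J,\mathbf b)-\frac1n. \tag{10}$$
The right side does not depend on $f$.

Fix an attack $T^\circ$ that maximizes $\inf_fL(f;T)$ to within $1/n$. For the analysis only, draw $b_i^\circ\sim T^\circ(\cdot\mid w_i)$ independently. Let $Z'_J$ be the uniform deviation over $\mathcal F$ of the i.i.d. points $(x_i+b_i^\circ,y_i)$, $i\in J$. It also satisfies (3), and
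$$\sup_{\mathbf b}\Phi(\mathbf w_J,\mathbf b)\ge\inf_fL(f;T^\circ)-Z'_J .$$
Let $\bar Z'$ be the average of the $Z'_J$. Combining the last inequality with (9) and (10),
$$\inf_fL(f;\hat T)\ge\sup_T\inf_fL(f;T)-\bar Z-\bar Z'-\frac2n .$$

By convexity of the exponential, an average of variables satisfying (3) satisfies (3), however they depend on one another. (This is Hoeffding's (1963) device for U-statistics.) By Markov's inequality, each of $\bar Z,\bar Z'$ exceeds $2\mathfrak R_n(\mathcal F)+\sqrt{2\log(2/\beta)/n}$ with probability at most $\beta/2$. The theorem follows because $2/n\le3\sqrt{\log(2/\beta)/n}$. ∎

## 6 Classifiers that Match the Dual Value

### 6.1 Weighted Problems

We use a standard minimax statement, proved in Appendix A.

**Lemma 5.** *If $\mathcal F$ is a convex class of continuous $[-1,1]$-valued functions, then $\sup_T\inf_{f\in\mathcal F}L(f;T)=\inf_{f\in\mathcal F}L^B(f)$.*

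The primal side can be learned by the method of Hanneke and Shaeiri (2026). Appendix B proves the version we need.

**Lemma 6.** *Let $\mathcal F$ be a convex class of continuous $[0,1]$-valued functions. There is a rule that maps $2n$ samples to some $\hat f\in\mathcal F$ such that, with probability at least $1-\beta$,*
$$L^B(\hat f)\le\inf_{f\in\mathcal F}L^B(f)+O\Big(\mathfrak R_n(\mathcal F)+\sqrt{\log(2/\beta)/n}\Big).$$

A *weight* is a finitely supported probability measure $q$ on $[0,1]$. Define
$$\mathcal F_q=\Big\{\sum_tq_t\,\ell_{t,g_t}:g_t\in\mathcal G\Big\},\qquad W(q)=\inf_{f\in\mathcal F_q}L^B(f).$$
The class $\mathcal F_q$ is convex, and $\mathfrak R_n(\mathcal F_q)=O(\sqrt{D/n})$ by (4). Lemma 5 gives
$$W(q)=\sup_T\int r_T\,dq,\qquad\text{where } r_T(t)=\inf_{g\in\mathcal G}R_t(g;T). \tag{11}$$
Each $r_T$ is concave and 1-Lipschitz, being an infimum of affine functions with slopes in $[-1,1]$.

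In $W(q)$, the adversary must use one perturbation against all the $g_t$. The next lemma removes this restriction by replacing the $g_t$ with level sets of a single function.

**Lemma 7.** *Let $f=\sum_tq_t\ell_{t,g_t}\in\mathcal F_q$ and $G=\sum_tq_tg_t$. Then*
$$\int\inf_{s\in\mathbb Q}R_t^B(\{G>s\})\,dq(t)\le L^B(f).$$

**Proof.** Let $\theta:(0,1)\to[0,1]$ be the quantile function of $q$. Fix $z\in\mathbb R^d$ and put $\gamma(s)=g_{\theta(s)}(z)$. Then $0\le\gamma\le1$ and $\int_0^1\gamma=G(z)$. Because $\theta$ is non-decreasing,
$$\int_0^{G(z)}\theta\le\int_0^1\theta\gamma=f(z,0),\qquad\int_{G(z)}^1(1-\theta)\le\int_0^1(1-\theta)(1-\gamma)=f(z,1).$$
Apply the first inequality at a maximizer of $G$ over $x+B$, and the second at a minimizer. This gives
$$\int_0^1\theta(s)\mathbf 1\{\max_{x+B}G>s\}\,ds\le S_B(f)(x,0),$$
$$\int_0^1(1-\theta(s))\mathbf 1\{\min_{x+B}G\le s\}\,ds\le S_B(f)(x,1).$$
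Integrating against $\mathbb P_0$ and $\mathbb P_1$ and adding, we get $\int_0^1R^B_{\theta(s)}(\{G>s\})\,ds\le L^B(f)$. For fixed $t$, the map $s\mapsto R_t^B(\{G>s\})$ is right-continuous, so rational thresholds give the same infimum as real ones. ∎

### 6.2 Reduction to Finitely Many Weights

**Lemma 8.** *For $\delta\in(0,1)$ there is a set $\mathcal Q$ of $\exp(O(\delta^{-1/2}))$ weights with the following property. For each weight $q$ there is a $q'\in\mathcal Q$ such that $|\int r\,dq-\int r\,dq'|\le\delta$ for all concave 1-Lipschitz functions $r$ on $[0,1]$.*

**Proof.** The function $\Psi_q(s)=\int(t-s)_+\,dq(t)$ is convex and 1-Lipschitz from $[0,1]$ to $[0,1]$. Bronshtein (1976) showed that the set of all such functions is covered by $\exp(O(\delta^{-1/2}))$ balls of radius $\delta/6$ in the supremum norm. For each ball that contains some $\Psi_q$, put one such $q$ in $\mathcal Q$.

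A concave 1-Lipschitz function can be written as $r(t)=r(0)+\int(t-s)_+\,d\nu(s)$. Here $\nu$ consists of an atom $r'(0^+)$ at zero and the measure $r''$, so its total variation is at most 3. Hence $|\int r\,d(q-q')|\le3\|\Psi_q-\Psi_{q'}\|_\infty$, which is at most $\delta$ for a suitable $q'\in\mathcal Q$. ∎

**Lemma 9.** *From $O((D+\delta^{-1/2}+\log(1/\beta))/\delta^2)$ samples one can construct open sets $A_1,\dots,A_m$ and points $0=t_0<\dots<t_m=1$, with $m=O(\delta^{-1/2})$, for which the following holds with probability at least $1-\beta$. There is a function $\rho$ on $[0,1]$ such that*
$$\int\rho\,dq\le W(q)+3\delta\quad\text{for every weight }q, \tag{12}$$
$$R_t^B(A_j)\le\rho(t)+3\delta\quad\text{for every }j\text{ and }t\in[t_{j-1},t_j]. \tag{13}$$

**Proof.** On half of the sample, apply Lemma 6 to $\mathcal F_q$ for each $q\in\mathcal Q$, with failure probability $\beta/(2|\mathcal Q|)$. This yields $f^q\in\mathcal F_q$ with $L^B(f^q)\le W(q)+\delta$. Let $G^q$ be the corresponding function from Lemma 7, and set
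$$\mathcal U=\{\{G^q>s\}:q\in\mathcal Q,\ s\in\mathbb Q\},\qquad\rho(t)=\inf_{A\in\mathcal U}R_t^B(A).$$
Lemma 7 gives $\int\rho\,dq\le W(q)+\delta$ for $q\in\mathcal Q$. The function $\rho$ is concave and 1-Lipschitz. By Lemma 8 and (11), replacing any weight by its representative in $\mathcal Q$ changes each side by at most $\delta$. This proves (12).

The robust errors of $\{G^q>s\}$ are probabilities of threshold events for the scalar variables $\max_{x+B}G^q$ and $\min_{x+B}G^q$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $\mathcal Q$, the other half of the sample estimates all of them to within $\delta$, except with probability $\beta/2$.

Let $\hat\rho$ be the empirical version of $\rho$. It is the minimum of finitely many affine functions with slopes in $[-1,1]$. Cut $[0,1]$ at the multiples of $\sqrt\delta$, and at the points where $\lfloor\hat\rho'/\sqrt\delta\rfloor$ changes. There are $O(\delta^{-1/2})$ intervals. Each has length at most $\sqrt\delta$, and on each the slope of $\hat\rho$ varies by at most $\sqrt\delta$.

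Choose $A_j\in\mathcal U$ attaining $\hat\rho$ at an interior point of the $j$th interval where $\hat\rho$ is differentiable. Its empirical risk is a tangent line to $\hat\rho$, so it is at most $\hat\rho+\delta$ on that interval. Together with the estimation error, this gives (13). ∎

## 7 Reducing to a Single Function

### 7.1 Nesting the Classifiers

The sets $A_j$ need not be nested. Minimizing over all of their unions and intersections would give nested sets, but that family is too large to estimate. We use the uncrossing inequality for submodular functions (Topkis, 1978) within a much smaller family.

**Lemma 10.** *Let $A_1,\dots,A_m$ be Borel sets. There is a family $\mathcal E$ of $\exp(O(m\log m))$ sets, formed from the $A_j$ by unions and intersections, with the following property. For every data distribution and all $0\le t_0<\dots<t_m\le1$, there are $E_1\supset\dots\supset E_m$ in $\mathcal E$ with*
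$$R_t^B(E_j)\le R_t^B(A_j)\qquad\text{for every }j\text{ and }t\in[t_{j-1},t_j].$$

**Proof.** The set $x+B$ meets $A\cup A'$ exactly when it meets one of the two sets, and it meets $A\cap A'$ only if it meets both. Hence $e_0$ is submodular. Taking complements, so is $e_1$. Therefore
$$R_t^B(A\cup A')+R_t^B(A\cap A')\le R_t^B(A)+R_t^B(A'). \tag{14}$$
Also $R_t^B-R_s^B=(t-s)(e_0-e_1)$, and $e_0-e_1$ is non-decreasing under inclusion.

We induct on $m$. The case $m=1$ is trivial. For $m\ge2$, let $\mathcal D$ be the smallest family that contains the $A_i$ and is closed under the $2m$ operations $X\mapsto X\cup A_i$ and $X\mapsto X\cap A_i$. Each operation overwrites membership on a fixed region and leaves it unchanged elsewhere. If an operation occurs twice in a sequence, its earlier occurrence can therefore be deleted. It follows that $|\mathcal D|\le m(2m+1)^{2m}$.

Put $k=\lceil m/2\rceil$ and $s=t_k$, and let $X$ minimize $R_s^B$ over $\mathcal D$. For $t\ge s$, monotonicity, (14), and the choice of $X$ give in turn
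$$R_t^B(A_j\cap X)-R_t^B(A_j)\le R_s^B(A_j\cap X)-R_s^B(A_j)\le R_s^B(X)-R_s^B(A_j\cup X)\le0 .$$
Similarly, for $t\le s$,
$$R_t^B(A_j\cup X)-R_t^B(A_j)\le R_s^B(A_j\cup X)-R_s^B(A_j)\le R_s^B(X)-R_s^B(A_j\cap X)\le0 .$$

Apply the induction hypothesis to the lists $(A_j\cup X)_{j\le k}$ and $(A_j\cap X)_{j>k}$. Every set obtained from the first list contains $X$, and every set obtained from the second is contained in $X$. The two chains thus join into one.

Let $\mathcal E$ be the union, over all $X\in\mathcal D$, of the families for these two lists. If $N(m)$ denotes its largest possible size for lists of length at most $m$, then $N(m)\le2m(2m+1)^{2m}N(\lceil m/2\rceil)$. Hence $\log N(m)=O(m\log m)$. ∎

### 7.2 From Cost-Sensitive Losses to All Losses

The next lemma is a quantitative form of Blackwell's (1953) comparison of binary experiments. The function $\hat\eta$ in it is an isotonic regression.

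**Lemma 11.** *Let $\mathbb R^d=E_0\supset E_1\supset\dots\supset E_{m+1}=\emptyset$ be Borel sets. Let $(a_j,b_j)$ be their robust errors under some empirical distribution, and suppose that $|a_j-e_0(E_j)|\le\delta$ and $|b_j-e_1(E_j)|\le\delta$ for all $j$. Set*
$$v(t)=\min_j\ ta_j+(1-t)b_j .$$
*From these data one can construct $\hat\eta$ and $\hat\mu$ such that the upper level sets of $\hat\eta$ are among the $E_j$, and for every loss $\phi$:*

1) *$R_\phi^B(\alpha_\phi\circ\hat\eta)\le\int C_\phi^*\,d\hat\mu+2\delta$.*

2) *If an attack $T$ satisfies $R_t(A;T)\ge v(t)-\delta$ for all $t\in[0,1]$ and $A\in\mathcal A$, then $R_\phi(h;T)\ge\int C_\phi^*\,d\hat\mu-4\delta$ for all $h\in\mathcal H$.*

**Proof.** The $a_j$ decrease to $0$ and the $b_j$ increase from $0$. Hence $u_j=a_0-a_j+b_j$ increases from $u_0=0$ to $u_{m+1}=1$, and $0\le b_{j+1}-b_j\le u_{j+1}-u_j$.

Let $b(\cdot)$ be the greatest convex minorant on $[0,1]$ of the points $(u_j,b_j)$, and let $a(u)=a_0-u+b(u)$. The slope $p=b'$ is a non-decreasing step function with values in $[0,1]$. Since $ta_j+(1-t)b_j=t(a_0-u_j)+b_j$, we have
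$$v(t)=t\,a(u)+(1-t)\,b(u)\quad\text{whenever }t\text{ is a subgradient of }b\text{ at }u. \tag{15}$$

Retain one set $E_j$ for each vertex of $b$, using $E_0$ and $E_{m+1}$ at the ends. On the difference of two consecutive retained sets, let $\hat\eta$ be the slope of the corresponding segment.

Let $\xi$ be uniform on $(0,1)$, let $Y$ be Bernoulli with mean $p(\xi)$ given $\xi$, and let $\hat\mu$ be the law of $p(\xi)$. Then
$$\Pr(\xi>u,\,Y=0)=a(u),\qquad\Pr(\xi\le u,\,Y=1)=b(u). \tag{16}$$

*Part 1.* By (2), for each $s$ the set $\{\phi_0(\alpha_\phi(\hat\eta))>s\}$ is a retained set $E_{j(s)}$, with $\{\phi_0(\alpha_\phi(p(\xi)))>s\}=\{\xi>u_{j(s)}\}$ almost surely. The layer cake formula and (16) give
$$\int\sup_{x+B}\phi_0(\alpha_\phi(\hat\eta))\,d\mathbb P_0=\int_0^1e_0(E_{j(s)})\,ds\le\int_0^1a_{j(s)}\,ds+\delta=\mathbb E\big[\phi_0(\alpha_\phi(p(\xi)))\mathbf 1_{Y=0}\big]+\delta .$$
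The same argument applies to label 1. The two expectations add up to $\mathbb E\,C_\phi^*(p(\xi))$.

*Part 2.* Let $Q=\mathbb P_0^T+\mathbb P_1^T$. For $A\in\mathcal A$, put $u=Q(A^c)$ and
$$\Delta_0=\mathbb P_0^T(A)-a(u),\qquad\Delta_1=\mathbb P_1^T(A^c)-b(u).$$
Then $\Delta_0-\Delta_1=\mathbb P_0(\mathbb R^d)-a_0$, which has absolute value at most $\delta$. Choose a subgradient $t\in[0,1]$ of $b$ at $u$. The hypothesis and (15) give $t\Delta_0+(1-t)\Delta_1\ge-\delta$. Therefore
$$\Delta_0\ge-2\delta\quad\text{and}\quad\Delta_1\ge-2\delta. \tag{17}$$

Now fix $h\in\mathcal H$, and let $H$ be the quantile function of $h$ under $Q$. Let $U\subset\mathbb R$ be upward closed and $A=\{h\in U\}$. Then $A\in\mathcal A$, and $\{H(\xi)\in U\}=\{\xi>Q(A^c)\}$ almost surely. Apply (16) and (17) with $U=\{\phi_0>s\}$ for label 0 and $U=\{\phi_1\le s\}$ for label 1, and integrate over $s\in[0,1]$. The result is
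$$R_\phi(h;T)\ge\mathbb E\,\phi_Y(H(\xi))-4\delta\ge\mathbb E\,C_\phi^*(p(\xi))-4\delta .\qquad∎$$

### 7.3 Proof of Theorem 1

Split the sample into three nearly equal blocks. Each step below fails with probability at most $\beta/3$, conditionally on the earlier blocks.

On the first block, apply Lemma 9 to obtain $A_j$, $t_j$ and $\rho$.

Apply Lemma 10 to the empirical distribution of the second block to obtain $E_1\supset\dots\supset E_m$. The family $\mathcal E$ depends only on the first block, and $\log|\mathcal E|=O(\delta^{-1/2}\log(1/\delta))$. By Hoeffding's inequality, the second block estimates to within $\delta$ the robust errors of all members of $\mathcal E$, of the $A_j$, and of $\mathbb R^d$ and $\emptyset$.

Let $v,\hat\eta,\hat\mu$ be as in Lemma 11. For $t\in[t_{j-1},t_j]$, the value $v(t)$ is at most the empirical risk of $E_j$, hence at most that of $A_j$. By (13), $v(t)\le\rho(t)+4\delta$. By (12),
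$$\int v\,dq\le W(q)+7\delta\quad\text{for every weight }q. \tag{18}$$

Consider the class
$$\mathcal F=\{\ell_{t,g}-v(t):t\in[0,1],\ g\in\mathcal G\}.$$
Its convex hull is the union over all weights $q$ of the classes $\mathcal F_q-\int v\,dq$. Lemma 5, applied to this hull, and (18) give
$$\sup_T\inf_{f\in\mathcal F}L(f;T)=\inf_q\Big(W(q)-\int v\,dq\Big)\ge-7\delta .$$
By (4), $\mathfrak R_n(\mathcal F)=O(\sqrt{D/n})$. Theorem 2, applied on the third block, thus yields an attack $\hat T$ with
$$R_t(g;\hat T)\ge v(t)-8\delta\quad\text{for all }t\in[0,1]\text{ and }g\in\mathcal G .$$
By bounded convergence, the same inequality holds for all $A\in\mathcal A$.

Lemma 11, with $8\delta$ in place of $\delta$, now gives (5) with error $32\delta$. Rescaling $\delta$ completes the proof. ∎

## 8 Training the Model and the Attack Together

We prove Theorem 4 with errors $O(\delta)$, which suffices after rescaling. Assume that $m=1/\delta\ge2$ is an integer, and set $\tau=\delta^2/\log|B|$, so that $\tau\le1$.

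### 8.1 The Softmax Attack

Write $\varsigma=1-2y$, let $z=x+b$ with $b\sim T_F(\cdot\mid x,y)$, and define
$$M_F(x,y)=\varsigma\tau\log\sum_{b\in B}e^{\varsigma F(x+b)/\tau},\qquad F^{\rm wc}(x,y)=\varsigma\max_{b\in B}\varsigma F(x+b).$$
Then $\varsigma F(z)\le\varsigma F^{\rm wc}\le\varsigma M_F$. Given $(x,y)$, the mean of $\varsigma(M_F-F(z))$ is $\tau$ times the entropy of $T_F(\cdot\mid x,y)$. Hence
$$\mathbb E|F^{\rm wc}-F(z)|\le\mathbb E|M_F-F(z)|\le\tau\log|B|=\delta^2. \tag{19}$$

Let $\Gamma(s)$ be the probability that the exact attack fools the classifier $\{F>s\}$ while the softmax attack does not. Then $\int\Gamma(s)\,ds=\mathbb E|F^{\rm wc}-F(z)|\le\delta^2$. Every interval of length $\delta$ therefore contains a point where $\Gamma\le\delta$.

### 8.2 The Algorithm

Start from $F=0$, and run at most $N=\lfloor12\delta^{-4}\log|B|\rfloor+1$ rounds of the following steps.

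1. Draw a fresh sample. Attack it exactly, and also by $T_F$.
2. For $j=1,\dots,m$, choose $t_j\in[(j-1)\delta,j\delta)$ minimizing the empirical version of $\Gamma$. Set $E_j=\{F>t_j\}$.
3. For each $j$, make an ERM call with cost $t_j$ on the sample attacked by $T_F$. Call the result $A_j$.
4. If some $A_j$ beats $E_j$ by at least $3\delta$ in this empirical loss, replace $F$ by $F+\frac{\tau\delta}4(\mathbf 1_{A_j}-\mathbf 1_{E_j})$ for one such $j$. Otherwise stop, and output $T_F$ together with the $\hat\eta$ and $\hat\mu$ that Lemma 11 builds from the $E_j$ and this round's sample.

By (3), (4), and the Dvoretzky–Kiefer–Wolfowitz inequality, the stated sample size ensures the following with probability at least $1-\beta$. In every round, the quantities $\Gamma(s)$, $e_y(\{F>s\})$, $R_t(\{F>s\};T_F)$, and $R_t(A;T_F)$ are all estimated to within $\delta$, uniformly in $s$, $t$ and $A\in\mathcal A$. We work on this event. In particular, $\Gamma(t_j)\le3\delta$.

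### 8.3 Proof of Theorem 4

We first show that the algorithm stops. Let $\kappa(a)=\min(1,\max(0,a))$ and $\Lambda(a)=\int_0^a\kappa$, and define
$$J(F)=\mathbb E\big[\Lambda(M_F)-yM_F\big].$$
Then $J\ge-1/2$ and $J(0)\le\delta^2\le1/4$.

Let $|u|\le1$. The derivative of $M_{F+\lambda u}$ in $\lambda$ is the mean of $u$ under the softmax attack on $F+\lambda u$. The second derivative is $\pm1/\tau$ times the variance. Hence $\lambda\mapsto J(F+\lambda u)$ has a derivative with Lipschitz constant $1+1/\tau\le2/\tau$, and
$$J(F+\lambda u)\le J(F)+\lambda\,\mathbb E\big[(\kappa(M_F)-y)u(z)\big]+\lambda^2/\tau. \tag{20}$$

In an update, $u=\mathbf 1_{A_j}-\mathbf 1_{E_j}$, and the true advantage of $A_j$ is at least $\delta$. By (1), this means that $\mathbb E[(t_j-y)u(z)]\le-\delta$. Moreover, $u\le0$ where $F>t_j$ and $u\ge0$ elsewhere, so $(\kappa(F)-t_j)u\le0$ everywhere. Together with (19),
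$$\mathbb E\big[(\kappa(M_F)-y)u(z)\big]\le-\delta+\delta^2\le-\delta/2 .$$
By (20) with $\lambda=\tau\delta/4$, each update lowers $J$ by at least $\tau\delta^2/16$. There are thus at most $12/(\tau\delta^2)<N$ updates.

When the algorithm stops, $R_{t_j}(E_j;T_F)\le R_{t_j}(A;T_F)+5\delta$ for all $j$ and $A\in\mathcal A$. Given $t\in[0,1]$, choose $j$ with $|t-t_j|\le\delta$. All cost-sensitive risks are 1-Lipschitz in $t$, so the function $v$ of Lemma 11 satisfies
$$v(t)\le R^B_{t_j}(E_j)+2\delta\le R_{t_j}(E_j;T_F)+\Gamma(t_j)+2\delta\le R_t(A;T_F)+11\delta .$$
Lemma 11 now gives (5) with error $O(\delta)$.

Finally, apply (2) and the layer cake formula as in Part 1 of Lemma 11. Each label contributes at most $\max_j\Gamma(t_j)\le3\delta$ to $R_\phi^B(\alpha_\phi\circ\hat\eta)-R_\phi(\alpha_\phi\circ\hat\eta;T_F)$. This proves (8). ∎

## 9 Conclusion

Against a model class of finite VC dimension, the loss-independent classifier and attack of adversarial binary classification have counterparts that can be learned. For large classes they require no more data, up to a constant factor, than ordinary classification. We do not know whether the additive term $\delta^{-5/2}\log(1/\delta)$ in Theorem 1 is necessary. It also remains open whether one algorithm can combine the sample size of Theorem 1 with the oracle complexity of Theorem 4.

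## Appendix A. Proof of Lemma 5

Let $\Pi$ be the set of probability measures on $(\mathbb R^d\times\{0,1\})\times B$ with first marginal $\mathbb P$. It is convex, tight, and weakly closed, hence weakly compact. By disintegration, its elements correspond to attacks.

The map $(\pi,f)\mapsto\int f(x+b,y)\,d\pi$ is affine and continuous in each variable, for the weak topology and the supremum norm respectively. Sion's (1958) theorem allows the supremum and infimum of such a map to be exchanged when both domains are convex and one is compact. Thus
$$\sup_T\inf_fL(f;T)=\inf_f\sup_TL(f;T).$$
The selection theorem of Section 3.3 gives $\sup_TL(f;T)=L^B(f)$. ∎

## Appendix B. Proof of Lemma 6

The argument follows Hanneke and Shaeiri (2026), including their use of the prefix averaging of Aden-Ali et al. (2023).

Enumerate a countable subset of $\mathcal F$ that is dense for locally uniform convergence. For an index set $I$, let $f_I$ be the first function in this list that minimizes $\sum_{i\in I}S_B(f)(w_i)$ over $\mathcal F$ to within 1. For an index set $K$, let $\bar f_K=2^{-|K|}\sum_{I\subset K}f_I$. The rule returns
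$$\hat f=\frac1n\sum_{N=n+1}^{2n}\bar f_{[N-1]},\qquad\text{where }[N]=\{1,\dots,N\}.$$
Fix $f^*\in\mathcal F$ that minimizes $L^B$ to within $1/n$.

*A leave-one-out bound.* Fix $w_1,\dots,w_N$. Let $z_i$ be a perturbed version of $w_i$ at which $\bar f_{[N]\setminus\{i\}}$ is largest. Let $I$ be a uniformly random subset of $[N]$. The $z_i$ do not depend on $I$, so
$$\begin{aligned}\sum_{i=1}^NS_B(\bar f_{[N]\setminus\{i\}})(w_i)&=2\,\mathbb E_I\sum_{i\notin I}f_I(z_i)\\&\le2\,\mathbb E_I\sum_{i\in I}f_I(z_i)+2N\mathfrak R_N(\mathcal F)\\&\le\sum_{i=1}^NS_B(f^*)(w_i)+2+2N\mathfrak R_N(\mathcal F).\end{aligned} \tag{21}$$
The last step uses $f_I(z_i)\le S_B(f_I)(w_i)$ and the definition of $f_I$.

*Two martingales.* Let $X_N=S_B(\bar f_{[N-1]})(w_N)-S_B(f^*)(w_N)$, which lies in $[-1,1]$. Its conditional mean given $w_1,\dots,w_{N-1}$ is $L^B(\bar f_{[N-1]})-L^B(f^*)$.

Let $\mathcal S_N$ be the $\sigma$-algebra of events invariant under permutations of the first $N$ examples. These $\sigma$-algebras decrease in $N$, and $X_N$ is $\mathcal S_{N-1}$-measurable. By exchangeability and (21),
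$$\mathbb E[X_N\mid\mathcal S_N]\le2/N+2\mathfrak R_N(\mathcal F).$$

Apply the Azuma–Hoeffding inequality to $\sum_{N=n+1}^{2n}X_N$, once in increasing and once in decreasing order of $N$. With probability at least $1-\beta$,
$$\frac1n\sum_{N=n+1}^{2n}L^B(\bar f_{[N-1]})-L^B(f^*)\le\frac2n+2\mathfrak R_n(\mathcal F)+2\sqrt{\frac{2\log(2/\beta)}n}.$$
The lemma follows from the convexity of $L^B$. ∎

## Appendix C. Proof of Theorem 3

We use Assouad's method. Let $\gamma=\frac12\sqrt{k/n}$. For $\omega\in\{-1,1\}^k$, set $r_i=(1+\gamma\omega_i)/2$. For each $i\le k$, the distribution $\mathbb P_\omega$ has the following atoms:

- mass $1/(2k)$ at $x=10i$, with label 0;
- mass $r_i/(2k)$ at $x=10i+2$, with label 1;
- mass $(1-r_i)/(2k)$ at $x=10i-2$, with label 1.

Consider the attack that moves the atoms of label 1 to $10i\pm1$ and splits the atom of label 0 between these two points in the same proportions. It makes the two class measures equal, so it forces risk $1/2$ on every classifier.

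Now let $T$ be any attack, and let $p_i$ be the probability that it perturbs the example $(10i,0)$ by some $b\ge0$. For small $\zeta>0$, the class $\mathcal H$ realizes every assignment of signs to the intervals $[10i-3,10i-\zeta]$ and $[10i,10i+3]$, $i\le k$. Choosing the best signs and letting $\zeta\to0$ gives
$$\inf_{h\in\mathcal H}R_\phi(h;T)\le\frac1{2k}\sum_i\big[\min(p_i,r_i)+\min(1-p_i,1-r_i)\big]=\frac12-\frac1{2k}\sum_i|p_i-r_i|. \tag{22}$$

If $\omega$ and $\omega'$ differ in one coordinate, then
$$\mathrm{KL}(\mathbb P_\omega^n\,\|\,\mathbb P_{\omega'}^n)=\frac{n\gamma}{2k}\log\frac{1+\gamma}{1-\gamma}\le\frac{2n\gamma^2}k=\frac12 .$$
By Pinsker's inequality, the total variation distance between these two laws is at most $1/2$.

Take $\omega$ uniformly at random and $T=\hat T$. The two possible values of $r_i$ differ by $\gamma$, so $|p_i-r_i|\ge\gamma/2$ with probability at least $1/4$ for each $i$. Hence, for some $\omega$, the fraction of such indices has mean at least $1/4$. Since this fraction is at most 1, it is at least $1/8$ with probability at least $1/7$. On that event, the right side of (22) is at most $\frac12-\frac\gamma{32}=\frac12-\frac1{64}\sqrt{k/n}$. ∎
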